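# Shortest confidence intervals for latent proportions in bivariate Poisson mixtures with unrestricted intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two counts are conditionally independent Poisson variables with means $SU$ and $S(1-U)$, and the target is $\theta=\mathbb E[U]$. Existing sharp rates require known bounds $0<a\le S\le b<\infty$. We remove these bounds and determine the attainable accuracy at each intensity law. A closed-form confidence interval is valid for every mixing distribution and every sample size. Its length is governed by a regularized Christoffel function of the intensity law. We prove a lower bound in terms of the same function, which matches for every intensity law and every regression of $U$ on $S$, up to a polylogarithmic change in the sample size and a nearly parametric term. For intensities that accumulate at zero, including gamma intensities, this gives the optimal length with its exact constant. For bounded intensities, the known-support minimax exponent is attained without knowledge of the support. We also find the sharp minimax exponent under analytic dependence. It improves on the unrestricted exponent precisely when the domain of analyticity contains zero intensity.

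**MSC.** Primary 62G15; secondary 62G05, 62G20, 42C05.

**Keywords.** Poisson mixtures, latent proportions, honest confidence intervals, Christoffel function, Hankel matrices, adaptive estimation.

## 1. Introduction

In ecological surveys, sequencing studies and small-area sampling, the number of events recorded for a unit often depends on the composition of that unit. Units with no events reveal nothing directly about their composition, yet they contribute to the population average. The investigator rarely knows how small the event intensities can be.

We consider independent copies $Y_1,\dots,Y_n$ of a pair $Y=(X_1,X_2)$ whose components are independent given latent variables $(S,U)\sim Q$, with

$$X_1\mid S,U\sim\operatorname{Pois}(SU),\qquad X_2\mid S,U\sim\operatorname{Pois}\{S(1-U)\}.$$

The target is $\theta(Q)=\mathbb E_Q[U]$. Let $\mathcal Q(a,b)$ be the set of laws on $[a,b]\times[0,1]$, and put

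$$L_n=\frac{\log n}{\log\log n},\qquad \lambda=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

For known $0<a<b<\infty$, Ali [1] proved that the minimax squared-error risk over $\mathcal Q(a,b)$ is $\exp\{-(2\lambda+o(1))L_n\}$. The estimator is built from the Chebyshev polynomial of $[a,b]$. That paper leaves open unknown support bounds, intensities near zero, data-driven regularization and further classes of dependence. Its assumptions exclude the gamma law, and hence negative binomial totals. The same model was studied by Greenshtein and Ritov [8, 9], who proved consistency of the nonparametric maximum likelihood estimator.

The closest earlier construction comes from species estimation. Following Harris [11] and Chao [3], Mao and Lindsay [15] bound the probability of a zero count from below by a sequence of Hankel forms; see also [4, 7]. They show that the bounds converge to the truth and that each fixed term has an asymptotically normal estimator. They do not determine the accuracy attainable when the order grows with the sample. Wu and Yang [25] obtain worst-case rates under a known lower bound on abundance, and Polyanskiy and Wu [18] characterize worst-case risks over convex classes.

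Valid intervals can always be obtained by optimizing the target over a confidence set of distributions [6, 13]. Their length is controlled by a local modulus of continuity, which is defined by an optimization over all mixing laws. Honest intervals often cannot adapt [14], although shape constraints can make adaptation possible [2]. Here positivity of the mixing measure plays that role, and the main task is to compute the modulus.

Our first contribution is an explicit expression for it, valid for every intensity law $F$ on $[0,\infty)$. Take the Hankel matrix of the count probabilities, add to each diagonal entry its standard error, invert, and take the reciprocal of the corner entry. The resulting number is, up to logarithmic factors in the standard errors, the largest mass at zero intensity that the data cannot exclude. It bounds the length of a closed-form interval from above and the length of every honest interval from below. The proof rests on a factorization of nonnegative polynomials whose loss is polynomial in the degree.

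Our second contribution is the evaluation of this quantity. In the table, $G_E$ is the Green function of the complement of $E$, and $\omega(\kappa)=\operatorname{arsinh}\sqrt\kappa/\sqrt{\kappa(1+\kappa)}$ with $\omega(0)=1$. Section 3.3 gives the precise hypotheses.

| Density of $F$ | Optimal length |
|---|---|
| Bounded below on a finite union $E\subset(0,\infty)$ of compact intervals | $\exp\{-(G_E(0)+o(1))L_n\}$ |
| Of order $s^{\beta-1}$ at zero, with support $[0,b]$ | $(1+o(1))\,\Gamma(\beta+1)^2F([0,4b/L_n^2])$ |
| Of order $s^{\beta-1}$ at zero, with tail $e^{-(\kappa+o(1))s}$ | $(1+o(1))\,\Gamma(\beta+1)^2F([0,4\omega(\kappa)/\log n])$ |

Since $G_{[a,b]}(0)=\lambda$, the exponent of [1] is attained by an interval that uses no support information.

Our third contribution concerns point estimation. We obtain rates for estimators that need no tuning, including maximum likelihood. We also show that if $\mathbb E[U\mid S=s]$ is analytic in an ellipse of logarithmic size $\tau$ around $[a,b]$, the sharp exponent becomes $\max\{2\lambda,\lambda+\tau\}$.

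Section 2 introduces the regularized Christoffel function. Section 3 treats confidence intervals, Section 4 treats estimation, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Model and a regularized Christoffel function

### 2.1. Observable moments

From now on $Q$ is any probability measure on $[0,\infty)\times[0,1]$, and $P_Q$ is the law of $Y$. Let $F$ be the law of $S$, and put

$$g(s)=\mathbb E[U\mid S=s],\qquad F_1=gF,\qquad F_2=(1-g)F.$$

The measures $F_1$ and $F_2$ have masses $\theta_1=\theta$ and $\theta_2=1-\theta$. For a finite signed measure $\mu$ on $[0,\infty)$, write

$$\pi_d(s)=e^{-s}\frac{s^d}{d!},\qquad p_d(\mu)=\int\pi_d\,d\mu .$$

Let $D_i=X_{i1}+X_{i2}$. Given $(D_i,S_i,U_i)$, the count $X_{i1}$ is binomial with parameters $D_i$ and $U_i$. Hence, for $d\ge1$ and $\ell=1,2$,

$$\widehat p_{\ell,d}=\frac1n\sum_{i=1}^n\frac{X_{i\ell}}d\,\mathbf 1\{D_i=d\}$$

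is unbiased for $p_d(F_\ell)$. In the sum $\theta_\ell=\sum_{d\ge0}p_d(F_\ell)$, only the term $d=0$ is not directly estimable.

### 2.2. The largest undetectable mass at zero

Let $\mathcal M$ be the set of positive measures on $[0,\infty)$ of mass at most one. For $\mu\in\mathcal M$ and a noise level $t>0$, define

$$\sigma_d=t\sqrt{p_d(\mu)}+t^2,\qquad v_d=d!\,\sigma_d .$$

The relevant value of $t$ is about $n^{-1/2}$. The sequences $d!$ and $d!\,p_d(\mu)=\int s^de^{-s}d\mu$ are log-convex, and therefore so is $v_d$. In particular,

$$v_{i+j}\le\sqrt{v_{2i}v_{2j}}.\tag{2.1}$$

For real polynomials $A(s)=\sum_jc_js^j$, set

$$\Lambda_k(\mu,t)=\min_{\deg A\le k,\ A(0)=1}\Big\{\int A(s)^2e^{-s}\,\mu(ds)+\sum_{j\ge0}v_{2j}c_j^2\Big\},\qquad \Lambda=\inf_k\Lambda_k.\tag{2.2}$$

Equivalently, $1/\Lambda_k$ is the $(0,0)$ entry of the inverse of

$$\big[(i+j)!\,p_{i+j}(\mu)+v_{2j}\mathbf 1\{i=j\}\big]_{i,j=0}^k .$$

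Without the diagonal penalty, $\Lambda_k$ is the classical Christoffel function of $e^{-s}\mu$ at zero [16]. It increases with $\mu$ and with $t$. We often use the fact that multiplying $t$ by $B\ge1$ multiplies each $v_d$ by at least $B$.

For a finite positive measure $\mu^*$ on $[0,\infty)$, let

$$\Delta_t(\mu^*,\mu)=\sum_{d\ge0}\frac{|p_d(\mu^*)-p_d(\mu)|}{\sigma_d},$$

where $\sigma_d$ is computed from $\mu$.

**Theorem 2.1.** *There are absolute constants $t_0,K_0>0$ such that the following holds for all $\mu\in\mathcal M$ and $0<t\le t_0$, with $k(t)=\lceil3\log(1/t)\rceil^8$.*

*(a) If $B\ge1$ and $\Delta_t(\mu^*,\mu)\le B$, then $\mu^*(\{0\})\le\Lambda(\mu,Bt)$.*

*(b) There is a finite positive measure $\mu^*$ with*

$$\Delta_t(\mu^*,\mu)\le\log^{K_0}(1/t),\qquad \mu^*(\{0\})\ge\Lambda_{k(t)}(\mu,t).$$

*Consequently,*

$$\Lambda_{k(t)}(\mu,t)\le\Lambda\big(\mu,t\log^{K_0}(1/t)\big).\tag{2.3}$$

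*Proof.* See Appendix A.1.

Part (b) is the substantial assertion. Duality expresses the largest mass at zero through arbitrary nonnegative polynomials. We must replace these by single squares without an exponential loss in their coefficients. We must also control all count probabilities, with no assumption on the tail of $\mu$.

## 3. Honest confidence intervals of optimal length

### 3.1. Closed-form construction

Fix $\alpha\in(0,1)$, and put

$$t=\sqrt{\frac{\log(12/\alpha)}n},\qquad \widehat\sigma_{\ell,d}=t\sqrt{\widehat p_{\ell,d}}+(1+\sqrt d)\,t^2.$$

With indices $1\le i,j\le\max(1,D_1,\dots,D_n)$, define

$$\widehat y_\ell=(j!\,\widehat p_{\ell,j})_j,\qquad \widehat M_\ell=\big[(i+j)!\,\widehat p_{\ell,i+j}+4(j+1)^4(2j)!\,\widehat\sigma_{\ell,2j}\mathbf 1\{i=j\}\big]_{i,j}.$$

The lower confidence limit for $\theta_\ell$ is

$$\underline\theta_\ell=\sum_{d\ge1}\widehat p_{\ell,d}+\widehat y_\ell^{\top}\widehat M_\ell^{-1}\widehat y_\ell-5t-4t^2,$$

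where the quadratic term is omitted if $\widehat M_\ell$ is not positive definite. Without its diagonal penalty, this term is the Hankel bound of [15]. The penalty removes the need to select an order. Since $\theta_1+\theta_2=1$, the two lower limits give the interval

$$I_n=[\underline\theta_1,\,1-\underline\theta_2]\cap[0,1].$$

Throughout the paper, $K$ and $n_0$ are sufficiently large absolute constants, and

$$t_n^\pm=n^{-1/2}(\log n)^{\pm K}.$$

**Theorem 3.1.** *For every $n$, $\alpha$ and $Q$, with probability at least $1-\alpha$, we have $\theta(Q)\in I_n$ and*

$$|I_n|\le\inf_{k\ge0}\sum_{\ell=1}^2\Lambda_k\big(F_\ell,12(k+1)^5t\big)+12t+8t^2.\tag{3.1}$$

*If $n\ge n_0$ and $\alpha\ge1/n$, then on the same event*

$$|I_n|\le\sum_{\ell=1}^2\Lambda(F_\ell,t_n^+/2)+t_n^+\le\Lambda(F,t_n^+)+t_n^+.\tag{3.2}$$

*Proof.* See Appendix A.2.

### 3.2. Lower bound at a given mixing law

Call an interval *honest* if it covers $\theta(Q)$ with probability at least $1-\alpha$ for every $Q\in\bigcup_{0<a<b<\infty}\mathcal Q(a,b)$. This is the model of [1] with unknown endpoints. The target is identifiable throughout that model.

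**Theorem 3.2.** *Let $n\ge n_0$. Suppose that $Q\ge\mu_1\otimes H_1+\mu_2\otimes H_2$, where $\mu_1,\mu_2\in\mathcal M$ and $H_1,H_2$ are probability measures on $[0,1]$. Then every honest interval $I$ satisfies*

$$P_Q^{\otimes n}\Big(|I|\ge(1-n^{-1/2})\sum_{\ell=1}^2\Lambda(\mu_\ell,t_n^-)\Big)\ge1-2\alpha-\frac1{\log n}.$$

*Proof.* See Appendix A.3.

Two cases show how this matches (3.2). If $S$ and $U$ are independent, take $\mu_1=F$ and $\mu_2=0$. For an arbitrary pair $(F,g)$, take $Q=F_1\otimes\delta_1+F_2\otimes\delta_0$, which has intensity law $F$ and regression function $g$. In both cases the leading terms of the two bounds differ only through the logarithmic factors in the noise level. The lower bound holds at the given $Q$, so it also applies to an honest interval designed for that particular law.

### 3.3. Sharp exponents and exact constants

For a compact set $E\subset\mathbb R$ of positive capacity, let $G_E$ be the Green function of $\mathbb C\setminus E$ with pole at infinity.

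**Theorem 3.3.** *Let $\mu\in\mathcal M$ and $t_n=n^{-1/2+o(1)}$. Then $\Lambda(\mu,t_n)\to\mu(\{0\})$. Moreover:*

*(a) Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Uniformly over $\mu$ supported on $E$,*

$$\Lambda(\mu,t_n)\le\exp\{-(G_E(0)+o(1))L_n\}.$$

*Equality holds if $\mu$ has a density bounded away from zero on $E$.*

*(b) Let $\beta>0$. Suppose that $\mu$ is supported on $[0,b]$ and has a density $f$ such that $f(s)/s^{\beta-1}$ is bounded above, is bounded away from zero, and has a limit $f_0$ as $s\downarrow0$. Then*

$$\Lambda(\mu,t_n)\sim\Gamma(\beta+1)^2\,\mu\big([0,4b/L_n^2]\big).$$

*(c) Suppose that $\mu$ has a density $f$ bounded away from zero on compact subsets of $(0,\infty)$. Suppose also that $f(s)\sim f_0s^{\beta-1}$ as $s\downarrow0$, with $f_0,\beta>0$, and that $s^{-1}\log f(s)\to-\kappa$ as $s\to\infty$, with $0\le\kappa<\infty$. Then*

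$$\Lambda(\mu,t_n)\sim\Gamma(\beta+1)^2\,\mu\big([0,4\omega(\kappa)/\log n]\big).$$

*Proof.* See Appendix A.4.

These expressions are the same for $t_n^+$ and $t_n^-$, which yields optimality including the constant.

**Corollary 3.4.** *Fix $\alpha$. Let $F$ satisfy (b) or (c), and let $r_n$ be the corresponding right-hand side with $\mu=F$. For every $Q$ with intensity law $F$, with probability at least $1-\alpha$, the interval $I_n$ covers $\theta$ and has length at most $(1+o(1))r_n$.*

*Suppose in addition that $Q\ge(\rho F)\otimes H$ for a probability measure $H$ and a function $\rho\le1$ with $\inf\rho>0$ and $\rho(0+)=1$. Then every honest interval has length at least $(1-o(1))r_n$ with probability at least $1-2\alpha-o(1)$.*

*Proof.* Apply Theorem 3.3 to $F$ in Theorem 3.1, and to $\rho F$ in Theorem 3.2. ∎

The additional condition holds under independence. It also holds for binary $U$ when $g$ is continuous at zero and bounded away from $0$ and $1$. For gamma intensities with shape $\beta$ and rate $\kappa$, the optimal length is therefore asymptotic to

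$$\Gamma(\beta+1)\Big(\frac{4\eta\tanh\eta}{\log n}\Big)^{\beta},\qquad \eta=\operatorname{arsinh}\sqrt\kappa .$$

**Remark 3.1.** If $F$ is supported on finitely many positive points, a polynomial vanishing at those points gives $|I_n|=O(n^{-1/2})$ in (3.1), for fixed $\alpha$. If $F$ has an atom at zero, the bound (3.2) converges to $F(\{0\})$. This is the width of the identified set for $\theta$.

## 4. Adaptive estimation and smooth latent dependence

### 4.1. Estimation without support bounds

In this section $I_n$ is computed with $\alpha=1/n$, and is replaced by $[0,1]$ when empty. Let $\widehat\theta_n$ be the point of $I_n$ nearest to the pooled ratio $\sum_iX_{i1}/\sum_iD_i$, with $0/0=0$.

**Theorem 4.1.** *(a) For $n\ge n_0$ and every $Q$,*

$$\mathbb E_Q(\widehat\theta_n-\theta)^2\le\{\Lambda(F,t_n^+)+t_n^+\}^2+1/n.$$

*For every $0<a<b<\infty$, the maximal risk of $\widehat\theta_n$ over $\mathcal Q(a,b)$ is $\exp\{-(2\lambda+o(1))L_n\}$. Over the laws in $\mathcal Q(a,b)$ with $\operatorname{Cov}(S,U)=0$, it is $O(1/n)$.*

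*(b) Suppose that $\mathbb E_Qe^{cS}<\infty$ for some $c>0$. With probability tending to one, every mixing law $\widehat Q$ whose likelihood is at least that of $Q$ satisfies*

$$|\theta(\widehat Q)-\theta(Q)|\le\Lambda(F,t_n^+)+t_n^+.$$

*Proof.* See Appendix A.5.

Part (a) gives both guarantees of the adaptive estimator of [1], for all endpoints at once. Part (b) gives a rate for the maximum likelihood estimator of [8].

### 4.2. Analytic dependence

For $\tau>0$, consider the open ellipse with foci $a,b$ whose semi-axes sum to $e^\tau(b-a)/2$. It contains the origin exactly when $\tau>\lambda$. Let $\mathcal Q^\tau(a,b)$ consist of the laws in $\mathcal Q(a,b)$ for which a version of $g$ extends analytically to this ellipse with modulus at most one.

**Theorem 4.2.** *For all $0<a<b<\infty$ and $\tau>0$,*

$$\inf_{\widehat\theta}\sup_{Q\in\mathcal Q^\tau(a,b)}\mathbb E_Q(\widehat\theta-\theta)^2=\exp\big\{-\big(\max\{2\lambda,\lambda+\tau\}+o(1)\big)L_n\big\}.$$

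*A single estimator, depending on none of $a,b,\tau$, attains this exponent in every case.*

*Proof.* See Appendix A.6.

The estimator uses an empirical orthogonal polynomial of the intensity law. Its bias is a product of two approximation errors, as in doubly robust estimation [21].

## 5. Discussion

Support bounds are not needed for inference on a latent proportion. The observed counts limit the mass that can lie near zero intensity, and the regularized Christoffel function measures that limit at each intensity law.

The results have three limitations. First, the exponent $K$ produced by the proof is large, and the penalty in $I_n$ is conservative. Coverage holds at every sample size, but optimality is asymptotic, and we have not studied numerical performance. Second, for intensities bounded away from zero we evaluate only the leading logarithmic exponent. Third, Theorem 3.2 need not be sharp when $Q$ is concentrated on a curve. At such laws, higher moments of the allocation might shorten the interval.

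## Appendix A. Proofs and auxiliary lemmas

The letter $C$ denotes constants that may change from line to line. They are absolute in A.1–A.3.

### A.1. Proof of Theorem 2.1

The first lemma divides the zeros of a polynomial between two factors of nearly equal modulus. Divisions of this kind were used for entire functions by Yulmukhametov [26]. We obtain ours from random signs and the space-filling-curve ordering of [17].

**Lemma A.1 (Balanced factorization).** *There is an absolute constant $K_1$ with the following property. Let $(v_d)_{d\ge0}$ be positive and log-convex, and let $N\ge2$ be even. Let $W(s)=\sum_{d\le N}w_ds^d$ be nonnegative on $[0,\infty)$, with $W(0)=1$. Then there is a real polynomial $A(s)=\sum_{j\le N/2}c_js^j$ such that*

$$A(0)=1,\qquad A^2\le W\ \text{ on }[0,\infty),\qquad \sum_jv_{2j}c_j^2\le N^{K_1}\sum_dv_d|w_d|.$$

*Proof.* The polynomial $P(z)=W(z^2)$ is nonnegative on $\mathbb R$. Hence

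$$P(z)=\prod_{i=1}^m(1-z/\zeta_i)(1-z/\bar\zeta_i),\qquad m\le N.$$

Given signs $\epsilon_i$, let $V(z)=\prod_i(1-z/\zeta_i')$, where $\zeta_i'=\zeta_i$ if $\epsilon_i=1$ and $\zeta'_i=\bar\zeta_i$ otherwise. Then $|V|^2=P$ on $\mathbb R$. Define $A$ by

$$A(x^2)=\tfrac12\operatorname{Re}\{V(x)+V(-x)\},\qquad x\in\mathbb R.$$

Since $P$ is even, $A$ has the first two required properties for every choice of signs.

*Choice of signs.* Take a square of area $T$ containing all the $\zeta_i$. The Hilbert curve $\Xi$ maps $[0,T]$ onto this square, carries Lebesgue measure to area, and satisfies $|\Xi(u)-\Xi(u')|^2\le20|u-u'|$; see [22]. Relabel the zeros so that $\zeta_i=\Xi(u_i)$ with $u_1\le\dots\le u_m$. Let $\epsilon_1,\epsilon_3,\dots$ be independent fair signs, and put $\epsilon_{2i}=-\epsilon_{2i-1}$. For a function $h$, write $\nabla_ih=h(\zeta_{2i-1})-h(\zeta_{2i})$.

Suppose that $h\ge0$ is $\rho^{-1}$-Lipschitz and vanishes outside a disc of radius $e\rho$. Then

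$$\sum_i(\nabla_ih)^2\le20\pi e^2.\tag{A.1}$$

To see this, let $O=\{u:h(\Xi(u))>0\}$, which has measure at most $\pi e^2\rho^2$. Start from the endpoint of $[u_{2i-1},u_{2i}]$ at which $h\circ\Xi$ is larger. Move until $h\circ\Xi$ first takes its value at the other endpoint. The open interval traversed lies in $O$, so

$$(\nabla_ih)^2\le20\rho^{-2}\,|O\cap[u_{2i-1},u_{2i}]|.$$

Summing over $i$ proves (A.1).

*Bound on a circle.* Fix $R>0$. By comparing lengths, there is $r\in[R(1-1/N),R]$ at distance at least $R/(4N^2)$ from every $|\zeta_i|$. Let $|z|=r$ and $q=\lceil\log(4N^2)\rceil$. Let $h_z(\zeta)$ be $\log(|z-\zeta|/r)$ truncated to $[-q,q]$. We have

$$|V(z)|^2=|P(z)|\exp\Big\{\sum_i\epsilon_i\log\frac{|z-\zeta_i|}{|\bar z-\zeta_i|}\Big\}.$$

The lower truncation is inactive at each $\zeta_i$. If the upper truncation is active for $z$ or $\bar z$, the logarithm in the display has absolute value at most $N^{-2}$, because the two distances differ by at most $2r$. Replacing each logarithm by $h_z(\zeta_i)-h_{\bar z}(\zeta_i)$ therefore changes the exponent by at most one. Allowing for one unpaired zero,

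$$\mathbb E|V(z)|^2\le e^{2q+1}|P(z)|\prod_i\cosh(\nabla_ih_z-\nabla_ih_{\bar z}).$$

Put $\varrho(x)=\min(|x|,x^2)$, so that $\log\cosh(x-y)\le4\varrho(x)+4\varrho(y)$. Decompose

$$q-h_z=\sum_{l=-q}^{q-1}h^{(l)},$$

where $h^{(l)}(\zeta)$ is $l+1-\log(|z-\zeta|/r)$ truncated to $[0,1]$. Each $h^{(l)}$ satisfies (A.1) with $\rho=re^l$. For a given $i$, all but at most two of the numbers $|\nabla_ih^{(l)}|$ equal $0$ or $1$. Treating separately the cases in which none or some of them equal $1$, we get

$$\varrho(\nabla_ih_z)\le3\sum_l(\nabla_ih^{(l)})^2.$$

Thus $\sum_i\varrho(\nabla_ih_z)\le Cq$, and likewise for $\bar z$. It follows that

$$\mathbb E|V(z)|^2\le N^C|P(z)|\le N^C\sum_d|w_d|R^{2d},\qquad |z|=r.$$

*Coefficients.* The number $c_j$ is the real part of the coefficient of $z^{2j}$ in $V$. By Parseval's identity and $(R/r)^{4j}\le16$,

$$\mathbb Ec_j^2\le16N^C\sum_d|w_d|R^{2d-4j}.$$

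The law of the signs does not depend on $R$, so we may take $R^2=v_{2j+1}/v_{2j}$. Log-convexity then gives $v_{2j}R^{2d-4j}\le v_d$ for all $d$. Summing over $j\le N/2$ proves the third property in expectation, and hence for some choice of signs. ∎

The next lemma passes from finitely many count probabilities to all of them. Local perturbations of a mixing measure are used for a different purpose in [10].

**Lemma A.2 (Localization).** *Let $\mu\in\mathcal M$, and let $t$ be smaller than a suitable absolute constant. Put $J=\lceil3\log(1/t)\rceil$, $M=J^8$, $N=2M$ and $\chi(s)=(1-s/M)_+^J$. Suppose that $B\ge1$ and that a finite positive measure $\mu'$ satisfies*

$$|p_d(\mu')-p_d(\mu)|\le B\sigma_d,\qquad 0\le d\le N.$$

*Then $\mu^*=\chi\mu'+(1-\chi)\mu$ satisfies $\Delta_t(\mu^*,\mu)\le N^3B$.*

*Proof.* Put $\nu=\mu'-\mu$ and $\Pi=\sum_{d\le N}\pi_d$. Then $\mu^*-\mu=\chi\nu$. We have $2^{-J}\le t^2\le\sigma_d\le1$, and so

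$$\int\Pi\,d|\nu|\le2+(N+1)B\le2NB.$$

We first show that $\sigma_d$ varies slowly. Let $x_d=\log(\sigma_{d+1}/\sigma_d)$. By log-convexity of $v_d$, the sequence $x_d+\log(d+1)$ is nondecreasing. For $d\ge J^6/2$ and $0\le i<J^3$, this gives $x_{d+i}\ge x_d-4J^{-3}$ and $x_{d-i}\le x_d+4J^{-3}$. Any sum of consecutive $x_i$ has absolute value at most $J$. Summing the two inequalities over $i$, we obtain

$$|x_d|\le J^{-2}+4J^{-3}\le2J^{-2},\qquad d\ge J^6/2.\tag{A.2}$$

In particular, $v_{i+1}/v_i\le3J^6$ for all $i\le2J^6$, since this ratio is nondecreasing.

For each $d\le M$ we now construct a function $T$ such that

$$\Big|\int T\pi_d\,d\nu\Big|\le CJ^2B\sigma_d,\qquad|\chi-T|\,\pi_d\le2^{-J}\Pi.\tag{A.3}$$

*Case $d\le J^6$.* Take $T(s)=(1-s/M)^J$. Since $s^j\pi_d=\{(d+j)!/d!\}\pi_{d+j}$, the integral is at most $B\sigma_d(1+3J^6/M)^J\le2B\sigma_d$. The functions $T$ and $\chi$ agree on $[0,M]$. For $s>M$,

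$$|T|\pi_d\le(s/M)^J\pi_d\le(2J^6/M)^J\pi_{d+J}\le2^{-J}\Pi.$$

*Case $J^6<d\le M$.* Put $z=s/d$ and $\varphi(z)=(2+z+z^{-1})/4$. Take

$$T=(1-dz/M)^J\big\{1-(1-\varphi(z)^{3J})^J\big\}.$$

This is a Laurent polynomial in $z$ with powers $|j|\le4J^2$. On $|z|=1$, the factor in braces lies between $0$ and $\min(1,J\varphi^{3J})$. If $|\arg z|\le\pi/3$, then $|1-dz/M|\le1$. Otherwise $\varphi\le3/4$, so $|T|\le J(27/32)^J\le1$. Hence every coefficient of $T$ has modulus at most one.

For $|j|\le J^3$,

$$z^j\pi_d(s)=\frac{(d+j)!}{d!\,d^j}\,\pi_{d+j}(s),\qquad1\le\frac{(d+j)!}{d!\,d^j}\le e^{j^2/d}\le e.\tag{A.4}$$

This identity also defines $T\pi_d$ at $s=0$, where it vanishes. Together with (A.2), it proves the first part of (A.3).

For the second part, write $z=e^y$. If $|y|\le1/J$, then $0\le\varphi^{3J}-1\le1/J$, so the factor in braces is within $J^{-J}$ of one. If also $s>M$, then $s/M-1\le2/J$. Thus $|\chi-T|\le2(2/J)^J\le2^{-J}$ whenever $|y|\le1/J$.

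If $|y|>1/J$, the coefficient bound gives $|\chi-T|\le e^{5J^2|y|}$. Taking $j=J^3\operatorname{sign}(y)$ in (A.4) gives $\pi_d\le e^{1-J^3|y|}\Pi$. The product is at most $e^{1-J^2+5J}\Pi\le2^{-J}\Pi$. This proves (A.3).

*Remaining indices.* The function $\chi\sum_{d>M}\pi_d$ is at most $2^{-J}$. This follows from a Poisson tail bound on $[0,M/2]$, and from the size of $\chi$ elsewhere. The function vanishes beyond $M$, and $\Pi\ge1/2$ on $[0,M]$ by Markov's inequality. It is therefore at most $2^{1-J}\Pi$.

Combining the three ranges and using $\sigma_d\ge2^{-J}$,

$$\Delta_t(\mu^*,\mu)\le(M+1)(CJ^2B+2NB)+4NB\le N^3B.\qquad∎$$

*Proof of Theorem 2.1.* For (a), put $\delta_d=|p_d(\mu^*)-p_d(\mu)|/\sigma_d$. If $A(0)=1$, then (2.1) gives

$$\mu^*(\{0\})\le\int A^2e^{-s}d\mu^*\le\int A^2e^{-s}d\mu+\sum_{i,j}\delta_{i+j}\frac{v_{2i}c_i^2+v_{2j}c_j^2}2.$$

The last sum is at most $B\sum_jv_{2j}c_j^2$, which proves (a).

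For (b), take $M=k(t)$ and $N=2M$, and set $B=2N^{K_1}$ and $\xi=\Lambda_M(\mu,t)$. By Lemma A.1 and homogeneity, every polynomial $W$ of degree at most $N$ that is nonnegative on $[0,\infty)$ satisfies

$$\xi W(0)\le\int We^{-s}d\mu+\frac B2\sum_dv_d|w_d|.\tag{A.5}$$

Consider the convex set of vectors $(d!\,p_d(\mu'))_{d\le N}$, where $\mu'\ge\xi\delta_0$ is finitely supported. We claim that it meets the box with center $(d!\,p_d(\mu))_{d\le N}$ and half-widths $Bv_d$. Otherwise, separation gives a nonzero polynomial $W$ of degree at most $N$ with

$$\inf_{\mu'}\int We^{-s}d\mu'\ge\int We^{-s}d\mu+B\sum_dv_d|w_d|.$$

Finiteness of the infimum forces $W\ge0$ on $[0,\infty)$. The infimum then equals $\xi W(0)$, contradicting (A.5).

Apply Lemma A.2 to a measure $\mu'$ whose vector lies in the box. Since $\chi(0)=1$, we have $\mu^*(\{0\})\ge\xi$. Finally, $N^3B\le\log^{K_0}(1/t)$ for an absolute $K_0$. Inequality (2.3) follows from (a) and (b). ∎

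### A.2. Proof of Theorem 3.1

Let $\widehat p$ be an average of $n$ independent $[0,1]$-valued variables with mean $p$. Hoeffding's relative-entropy bound [12], together with the fact that relative entropy dominates squared Hellinger distance, gives

$$\Pr\big(|\sqrt{\widehat p}-\sqrt p|>u\big)\le2e^{-nu^2}.$$

Also $\Pr(|\widehat p-p|>u)\le2e^{-2nu^2}$. Since $e^{-nt^2}=\alpha/12$, a union bound shows that with probability at least $1-\alpha$, for both values of $\ell$,

$$\big|\sqrt{\widehat p_{\ell,d}}-\sqrt{p_d(F_\ell)}\big|\le t\sqrt d\quad(d\ge1),\qquad\Big|\sum_{d\ge1}\{\widehat p_{\ell,d}-p_d(F_\ell)\}\Big|\le t.$$

We work on this event. Fix $\ell$, omit it from the empirical quantities, and compute $p_d,\sigma_d,v_d$ from $F_\ell$. Then

$$|\widehat p_d-p_d|\le2d\,\sigma_d,\qquad\sigma_d\le\widehat\sigma_d\le3\sqrt d\,\sigma_d.$$

Use (2.1), the bound $i+j\le(i+1)(j+1)$, and Cauchy–Schwarz with $\sum_{j\ge0}(j+1)^{-2}<2$. For every nonzero finite sequence $(c_j)_{j\ge0}$, they give

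$$\sum_{i+j\ge1}|c_ic_j|(i+j)!\,|\widehat p_{i+j}-p_{i+j}|\le2\Big(\sum_j(j+1)|c_j|\sqrt{v_{2j}}\Big)^2<4\sum_j(j+1)^4v_{2j}c_j^2.\tag{A.6}$$

The population Hankel matrix is positive semidefinite. Taking $c_0=0$ in (A.6) therefore shows that $\widehat M$ is positive definite.

For $c=(c_j)_{j\ge1}$, put $\Psi(c)=2c^\top\widehat y+c^\top\widehat Mc$. Its minimum is $-\widehat y^\top\widehat M^{-1}\widehat y$. Including indices beyond the largest count does not change this minimum, because they contribute only positive diagonal entries.

Now take $c_0=1$ and $A=\sum_jc_js^j$. By (A.6) and the bounds on $\widehat\sigma_d$,

$$-4v_0\le p_0+\Psi(c)-\int A^2e^{-s}dF_\ell\le12\sum_{j\ge0}(j+1)^5v_{2j}c_j^2.$$

Since $v_0\le t+t^2$, minimizing over $c$ yields, for every $k$,

$$0\le\theta_\ell-\underline\theta_\ell\le\Lambda_k\big(F_\ell,12(k+1)^5t\big)+6t+4t^2.$$

This proves coverage and (3.1).

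If $\alpha\ge1/n$, take $k=\lceil3\log n\rceil^8$ and $t'=12(k+1)^5\sqrt{\log(12n)/n}$. For large $n$ we have $t'\le t_0$ and $k\ge k(t')$. Thus (2.3) gives the first inequality in (3.2). For the second, use the same polynomial for $F_1$ and $F_2$ in (2.2). Their penalties at level $t_n^+/2$ sum to at most the penalty of $F$ at level $t_n^+$. ∎

### A.3. Proof of Theorem 3.2

Write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, also for unnormalized mass functions. Let $t=t_n^-$ and $B=\log^{K_0}n$. Theorem 2.1 provides measures $\mu_\ell^*$ with

$$\Delta_t(\mu^*_\ell,\mu_\ell)\le B,\qquad \mu_\ell^*(\{0\})\ge\Lambda(\mu_\ell,t).$$

Suppose that $|p^*-p|=\delta(t\sqrt p+t^2)$ with $\delta\le B$. Considering the cases $p\ge t^2$ and $p<t^2$, we get

$$(\sqrt{p^*}-\sqrt p)^2\le\min\{(p^*-p)^2/p,\ |p^*-p|\}\le4Bt^2\delta.$$

The sequences $p_d(\mu_\ell^*)$ and $p_d(\mu_\ell)$ are therefore at squared Hellinger distance at most $4B^2t^2$.

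By hypothesis, the measure

$$Q^*=Q+\sum_{\ell=1}^2(\mu_\ell^*-\mu_\ell)\otimes H_\ell$$

is positive. Under a product $\mu\otimes H$, the allocation of a given total count does not depend on $\mu$. Squared Hellinger distance is subadditive under sums of measures, so $\mathsf h(P_{Q^*},P_Q)\le3Bt$.

Let $Z$ be the mass of $Q^*$. The triangle inequality gives $|\sqrt Z-1|\le3Bt$. For large $K$ and $n$, the probability measure $Q'=Q^*/Z$ thus satisfies

$$d_{\rm TV}(P_{Q'}^{\otimes n},P_Q^{\otimes n})\le6\sqrt n\,Bt\le\frac1{\log n},\qquad Q'(S=0)\ge(1-n^{-1/2})\sum_\ell\Lambda(\mu_\ell,t).$$

For $u=0,1$, obtain $Q'_u$ from $Q'$ by setting $U=u$ on $\{S=0\}$. Both laws induce $P_{Q'}$, and their targets differ by $Q'(S=0)$.

Truncating $S$ to $[a,b]$ turns $Q'_u$ into a member of $\mathcal Q(a,b)$ with the same target. The induced law converges to $P_{Q'}$ in total variation as $a\downarrow0$ and $b\uparrow\infty$. An honest interval therefore contains each of the two targets with $P_{Q'}^{\otimes n}$-probability at least $1-\alpha$. It contains both with probability at least $1-2\alpha$. The total variation bound transfers this conclusion to $Q$. ∎

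### A.4. Proof of Theorem 3.3

Write $t=t_n$, and let $\varepsilon\in(0,1)$ be fixed. We use the following elementary fact, which follows from the Legendre expansion. If a polynomial of degree $k$ has bounded $L^2$ norm on a fixed nondegenerate interval, its coefficients are at most $C^{k+1}$ in absolute value.

*Reduction for compact support.* Let $\mu$ be supported on $[0,b]$, and put $k^\pm=\lfloor(1\pm\varepsilon)L_n/2\rfloor$. Stirling's formula gives $(2k^\pm)!=n^{1\pm\varepsilon+o(1)}$, whereas $C^{k^\pm}=n^{o(1)}$.

Since $p_d(\mu)\le b^d/d!$, we have $v_{2j}\le n^{-\varepsilon/2+o(1)}$ for $j\le k^-$. Hence, if $A(0)=1$, $\deg A\le k^-$ and the coefficients of $A$ are at most $C^{k^-}$,

$$\Lambda(\mu,t)\le\int A^2e^{-s}d\mu+n^{-\varepsilon/2+o(1)}.\tag{A.7}$$

Conversely, suppose that $\mu((0,b])>0$. Then $v_{2j}\ge tC^{-j-1}\sqrt{(2j)!}$, and so $\sum_{j>k^+}b^{2j}/v_{2j}\to0$. By Cauchy–Schwarz, deleting the terms of degree above $k^+$ changes any $A$, uniformly on $[0,b]$, by at most $o(1)(\sum_jv_{2j}c_j^2)^{1/2}$. Therefore

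$$\Lambda(\mu,t)\ge(1-o(1))\min_{\deg A\le k^+,\ A(0)=1}\int A^2e^{-s}d\mu.\tag{A.8}$$

*Part (a).* Bernstein's lemma [20, Theorem 5.5.7] states that $|A(0)|\le e^{kG_E(0)}\sup_E|A|$ when $\deg A\le k$. It also shows that the Fekete polynomials of $E$, which are real, attain this bound up to a factor $e^{o(k)}$. Inserting them, normalized at zero, in (A.7) gives the upper bound.

If the density is bounded below, Nikolskii's inequality $\sup_EA^2\le Ck^2\int_EA^2$ [5] and (A.8) give the lower bound. In both bounds, let $\varepsilon\downarrow0$.

*Part (b).* Let $R_k$ be the polynomial of degree $k$ such that $\int_0^bAR_k\,s^{\beta-1}ds=A(0)$ whenever $\deg A\le k$. The standard formulas for Jacobi polynomials [23, Chapter IV] give

$$R_k(0)=\frac{\beta}{b^{\beta}}\binom{k+\beta}k^2,\qquad\frac{R_k(s)}{R_k(0)}=\frac{P_k^{(\beta,0)}(1-2s/b)}{\binom{k+\beta}k}.$$

The probability measure $R_k(s)^2s^{\beta-1}ds/R_k(0)$ has mean $\beta b/(2k+\beta+1)$, so it converges weakly to $\delta_0$. Thus $A=R_k/R_k(0)$ satisfies $\int A^2e^{-s}d\mu\sim f_0/R_k(0)$.

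For any $A$ of degree at most $k$ with $A(0)=1$, Cauchy–Schwarz gives

$$1\le\int A^2e^{-s}d\mu\int_0^bR_k^2\,s^{\beta-1}\frac{e^ss^{\beta-1}}{f(s)}\,ds=(1+o(1))\frac{R_k(0)}{f_0}\int A^2e^{-s}d\mu.$$

Finally, $f_0/R_k(0)\sim\Gamma(\beta+1)^2\mu([0,b/k^2])$. Apply (A.7) and (A.8), and let $\varepsilon\downarrow0$.

*Laguerre polynomials.* We use the following facts from [23, Section 5.1 and Theorem 8.91.2]. The generating function, valid for $\beta>-1$, is

$$\sum_{m\ge0}e^{-x/2}\mathcal L_m^{(\beta)}(x)\zeta^m=(1-\zeta)^{-\beta-1}\exp\Big(-\frac x2\,\frac{1+\zeta}{1-\zeta}\Big).\tag{A.9}$$

For $\beta>0$, we have $\mathcal L_m^{(\beta)}=\sum_{i\le m}\mathcal L_i^{(\beta-1)}$ and $N_m:=\mathcal L_m^{(\beta)}(0)\sim m^\beta/\Gamma(\beta+1)$. For fixed $\gamma>0$, put $l_m(s)=e^{-\gamma s/2}\mathcal L_m^{(\beta)}(\gamma s)$. Then

$$\int_0^\infty l_m^2\,s^{\beta-1}ds=\frac{\Gamma(\beta)N_m}{\gamma^\beta},\qquad\int_0^\infty l_m^2\,s^\beta ds=\frac{\Gamma(\beta+1)N_m}{\gamma^{\beta+1}},\qquad\sup_{s\ge s_0}l_m(s)^2=o(N_m)\tag{A.10}$$

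for each $s_0>0$. The probability measures proportional to $l_m^2s^{\beta-1}ds$ are therefore tight and give vanishing mass to compact subsets of $(0,\infty)$. Hence they converge weakly to $\delta_0$.

*The limit for general $\mu$.* Clearly $\Lambda\ge\mu(\{0\})$. For $A=\mathcal L_m^{(1)}/(m+1)$, the function $A^2e^{-s}$ is at most one, because $|\mathcal L_i^{(0)}(s)|\le e^{s/2}$. By (A.10), it tends to zero for each $s>0$. Let $t\to0$ and then $m\to\infty$ in (2.2).

*Part (c), upper bound.* Choose $0<\kappa'<\kappa$ if $\kappa>0$, and $\kappa'=0$ otherwise. With $\gamma$ and $m\asymp\log n$ specified below, consider the entire function

$$A(s)=e^{(1+\kappa')s/2}\,l_m(s)/N_m=\sum_jc_js^j.$$

Split the integral at a small $s_0$, and use (A.10) together with $\int e^{\kappa's}d\mu<\infty$. This gives

$$\int A^2e^{-s}d\mu\le(1+o(1))f_0\Gamma(\beta)\Gamma(\beta+1)(m\gamma)^{-\beta}.\tag{A.11}$$

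Put $\psi(\zeta)=1+\kappa'-\gamma(1+\zeta)/(1-\zeta)$. By (A.9), $2^jj!\,N_mc_j$ is the coefficient of $\zeta^m$ in $(1-\zeta)^{-\beta-1}\psi(\zeta)^j$. Cauchy's estimate and $(2j)!\le4^j(j!)^2$ yield

$$(2j)!\,c_j^2\le C_r\,r^{-2m}\max_{|\zeta|=r}|\psi(\zeta)|^{2j},\qquad0<r<1.\tag{A.12}$$

Since $\psi$ is a real Möbius map, the maximum is attained at $\zeta=r$ or $\zeta=-r$.

If $\kappa>0$, set

$$\eta=\operatorname{arsinh}\sqrt{\kappa'},\qquad\gamma=\sinh\eta\cosh\eta,\qquad m=\Big\lfloor\frac{(1-\varepsilon)\log n}{4\eta}\Big\rfloor.$$

Then $\psi(\zeta)=\cosh\eta\,(e^{-\eta}-e^\eta\zeta)/(1-\zeta)$. At $r=e^{-\eta}$ the maximum of $|\psi|$ is $\sqrt{1+\kappa'}$. For $\kappa'<\kappa''<\kappa$, we have $p_d(\mu)\le C(1+\kappa'')^{-d}$. Hence

$$t\sum_j(2j)!\,c_j^2\sqrt{p_{2j}(\mu)}\le Cte^{2m\eta}\le n^{-\varepsilon/2+o(1)}.$$

At $r=e^{-2\eta}$ the maximum is one, so it is less than one at $r=e^{-2\eta(1+\varepsilon)}$. With this last radius, (A.12) gives

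$$t^2\sum_j(2j)!\,c_j^2\le n^{-\varepsilon^2+o(1)}.$$

If $\kappa=0$, set $\gamma=\varepsilon$, $r=1-\varepsilon$ and $m=\lfloor(1-\varepsilon)\log n/(4\varepsilon)\rfloor$. The maximum of $|\psi|$ is less than one, so the whole penalty is at most $Ctr^{-2m}$. This is bounded by a negative power of $n$, because $(1-\varepsilon)\log\{1/(1-\varepsilon)\}<\varepsilon$.

In both cases the penalty is negligible compared with (A.11). We may replace $A$ by its Taylor polynomials, since

$$e^{-s}\Big(\sum_{j>k}c_js^j\Big)^2\le\sum_{j>k}(2j)!\,c_j^2\longrightarrow0\qquad(k\to\infty).$$

Letting $\varepsilon\downarrow0$ and $\kappa'\to\kappa$ proves the upper bound, because $\mu([0,x])\sim f_0x^\beta/\beta$ as $x\downarrow0$.

*Part (c), lower bound.* Now take $\kappa'>\kappa$, $\eta=\operatorname{arsinh}\sqrt{\kappa'}$ and $\gamma=\sinh\eta\cosh\eta$. A related Laguerre system is used in [19] for regret bounds under gamma priors.

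Let $A$ be any polynomial with $A(0)=1$ for which the objective in (2.2) is at most one. For $\kappa<\kappa''<\kappa'$, we have $p_d(\mu)\ge C^{-1}(1+\kappa'')^{-d}$. Therefore

$$|c_j|\sqrt{(2j)!}\le Ct^{-1/2}(1+\kappa'')^{j/2}.\tag{A.13}$$

Define

$$\Phi_i=\frac{\gamma^\beta}{\Gamma(\beta)}\int_0^\infty A(s)e^{-(1+\kappa'+\gamma)s/2}\mathcal L_i^{(\beta-1)}(\gamma s)\,s^{\beta-1}ds.$$

For small $|\zeta|$, formula (A.9) and the gamma integral give

$$\Phi(\zeta):=\sum_i\Phi_i\zeta^i=\Big(\frac{2\sinh\eta}{e^\eta-e^{-\eta}\zeta}\Big)^\beta\sum_jc_j\frac{\Gamma(j+\beta)}{\Gamma(\beta)}\Big(\frac{2(1-\zeta)}{\cosh\eta\,(e^\eta-e^{-\eta}\zeta)}\Big)^j.$$

The right-hand side is analytic for $|\zeta|<e^{2\eta}$, and $\Phi(1)=1$.

On $|\zeta|=e^\eta$ we have $|1-\zeta|=|e^\eta-e^{-\eta}\zeta|$. Also $2^j\Gamma(j+\beta)\le C(j+1)^\beta\sqrt{(2j)!}$ and $\cosh^2\eta=1+\kappa'$. Thus (A.13) gives $|\Phi|\le Ct^{-1/2}$ on this circle. For $m=\lceil(1+\varepsilon)\log n/(4\eta)\rceil$, Cauchy's estimate shows that $\sum_{i>m}|\Phi_i|=o(1)$, uniformly in $A$. Consequently,

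$$1-o(1)=\sum_{i\le m}\Phi_i=\frac{\gamma^\beta}{\Gamma(\beta)}\int_0^\infty A(s)e^{-(1+\kappa')s/2}l_m(s)\,s^{\beta-1}ds.$$

By Cauchy–Schwarz,

$$1-o(1)\le\frac{\gamma^{2\beta}}{\Gamma(\beta)^2}\int A^2e^{-s}d\mu\int_0^\infty l_m^2\,s^{\beta-1}\,\frac{s^{\beta-1}e^{-\kappa's}}{f(s)}\,ds.$$

The last fraction is bounded and tends to $1/f_0$ at zero. By (A.10) and the weak convergence noted after it,

$$\int A^2e^{-s}d\mu\ge(1-o(1))f_0\Gamma(\beta)\Gamma(\beta+1)(m\gamma)^{-\beta}.$$

Let $\varepsilon\downarrow0$ and $\kappa'\downarrow\kappa$. ∎

### A.5. Proof of Theorem 4.1

For (a), on the event of Theorem 3.1 the error of $\widehat\theta_n$ is at most $|I_n|$. It is also at most the error of the pooled ratio. The complementary event contributes at most $1/n$ to the risk. The exponent follows from Theorem 3.3(a) and the minimax lower bound of [1]. The last assertion follows because the pooled ratio has risk $O(1/n)$ uniformly over the zero-covariance laws in $\mathcal Q(a,b)$; see [1].

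For (b), let $\widehat P$ be the empirical law of the observations, and let $T=\{y:y_1+y_2\le\log^2n\}$. The exponential moment gives $P_Q(T^c)=o(1/n)$. Moreover,

$$\mathbb E\sum_{y\in T,\ P_Q(y)>0}\frac{\{\widehat P(y)-P_Q(y)\}^2}{P_Q(y)}\le\frac{|T|}n.$$

With probability tending to one, all observations lie in $T$ and

$$\operatorname{KL}(\widehat P\,\|\,P_{\widehat Q})\le\operatorname{KL}(\widehat P\,\|\,P_Q)\le\chi^2(\widehat P\,\|\,P_Q)\le n^{-1}\log^5n.$$

On this event, $\mathsf h(P_{\widehat Q},P_Q)\le h:=2n^{-1/2}\log^{5/2}n$.

Let $\widehat F_\ell$ be the measures associated with $\widehat Q$. For $d\ge1$, $p_d(F_\ell)$ is the mean of a $[0,1]$-valued statistic. Hence

$$|p_d(\widehat F_\ell)-p_d(F_\ell)|\le2h\sqrt{p_d(F_\ell)}+h^2,$$

and the sums of these probabilities over $d\ge1$ differ by at most $h$.

Expand $\int A^2e^{-s}d\widehat F_\ell\ge0$ for a polynomial of degree at most $k$ with $A(0)=1$. Using (2.1), we obtain

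$$p_0(F_\ell)-p_0(\widehat F_\ell)\le\Lambda_k\big(F_\ell,2(k+1)h\big).$$

Applying this for $\ell=1,2$ gives

$$|\theta(\widehat Q)-\theta(Q)|\le\Lambda_k\big(F,2(k+1)h\big)+h.$$

Take $k=\lceil3\log n\rceil^8$ and apply (2.3). ∎

### A.6. Proof of Theorem 4.2

Let $T_j(s)$ denote the $j$th Chebyshev polynomial evaluated at $(a+b-2s)/(b-a)$. Then $z_j:=T_j(0)=\cosh(j\lambda)$, and $|T_j|\le e^{j\tau}$ on the ellipse.

*Upper bound.* Put $k=\lfloor L_n/2\rfloor$ and $\delta=\{(2k)!/n\}^{1/3}$. By Stirling's formula, $k^{-1}\log\delta\to-\infty$. Every fixed positive power of $\delta$ is thus eventually smaller than any fixed exponential in $k$.

Define linear functionals on polynomials by

$$\mathsf m(W)=\int We^{-s}dF,\qquad\widehat{\mathsf m}(s^d)=\frac{d!}n\#\{i:D_i=d\}.$$

Let $\widehat A=\sum_{j\le k}\widehat c_js^j$ minimize

$$|\widehat{\mathsf m}(A^2)|+\delta^{-1/2}\max_{0\le j<k}|\widehat{\mathsf m}(s^jA)|$$

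subject to $\deg A\le k$, $A(0)=1$ and $\sum_j|c_j|\le\delta^{-1/4}$. The estimator is the projection onto $I_n$ of

$$\widetilde\theta=\sum_{d\ge1}\widehat p_{1,d}-\sum_{j=1}^k\widehat c_j\,j!\,\widehat p_{1,j}.$$

The variables $\widehat{\mathsf m}(s^d)$ and $d!\,\widehat p_{1,d}$ have variance at most $d!\,b^d/n$. By Chebyshev's inequality, outside an event of probability $C^k\delta$, all of them with $d\le2k$ are within $\delta$ of their means, and so is $\sum_{d\ge1}\widehat p_{1,d}$. The criterion is then uniformly within $2\delta^{1/4}$ of its population version.

Let $A^*$ be the orthogonal polynomial of degree $k$ for $e^{-s}F$, normalized by $A^*(0)=1$. If $F$ has at most $k$ support points, use instead the polynomial with simple zeros at those points. The zeros lie in $[a,b]$, so the absolute values of the coefficients sum to at most $(1+1/a)^k$. Thus $A^*$ is feasible for large $n$, and $\mathsf m(s^jA^*)=0$ for $j<k$.

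The polynomial $(A^*-T_k/z_k)/s$ has degree below $k$. Orthogonality and Cauchy–Schwarz give

$$\int(A^*)^2s^{-1}e^{-s}dF\le z_k^{-2}\int T_k^2\,s^{-1}e^{-s}dF.$$

Hence $\mathsf m\{(A^*)^2\}\le4(b/a)e^{-2k\lambda}$. Comparing the criterion at $\widehat A$ and $A^*$, we get

$$\mathsf m(\widehat A^2)\le Ce^{-2k\lambda},\qquad\max_{j<k}|\mathsf m(s^j\widehat A)|\le C\delta^{1/2}.$$

By Bernstein's approximation theorem [5], some polynomial of degree below $k$ is within $Ce^{-k\tau}$ of $g$ on $[a,b]$. Its coefficients are at most $C^k$. Splitting $g$ into this polynomial and the remainder gives

$$|\widetilde\theta-\theta|\le\Big|\int\widehat A\,g\,e^{-s}dF\Big|+2\delta^{3/4}\le Ce^{-k(\lambda+\tau)}+C^k\delta^{1/2}.$$

On the event of Theorem 3.1, projection does not increase this error. It also bounds the error by $\exp\{-(\lambda+o(1))L_n\}$. The exceptional events are negligible on the scale $L_n$, which proves the upper bound.

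*Lower bound.* Fix $\varepsilon>0$, and let $k=\lceil(1+\varepsilon)L_n/2\rceil$ and $m=2k$. Let $F$ be the arcsine law on $[a,b]$, and put $F'=(1+T_{m+1})F$. Define

$$u=-4\sum_{i=1}^kz_{m+1-i}T_i,\qquad w=u+1+2\sum_{j=1}^kz_jT_j,\qquad\xi=\frac{e^{-\lambda-k\max\{2\lambda,\lambda+\tau\}}}{14k}.$$

On the ellipse, $\xi|u|$ and $\xi|w|$ are at most $1/2$. Set $g=\frac12+\xi w$ and $g'=\frac12+\xi u$. Let $Q$ and $Q'$ have binary $U$, intensity laws $F$ and $F'$, and regression functions $g$ and $g'$. Both belong to $\mathcal Q^\tau(a,b)$.

Since $2T_iT_{m+1}=T_{m+1-i}+T_{m+1+i}$, the density of $gF-g'F'$ with respect to $F$ is

$$\xi\Big(1+2\sum_{j=1}^mz_jT_j\Big)$$

plus a combination of the $T_j$ with $j>m$. By orthogonality, every polynomial $W$ of degree at most $m$ satisfies

$$\int W\,d(gF-g'F')=\xi W(0),\qquad\int W\,d(F-F')=0.$$

Thus $\theta(Q)-\theta(Q')=\xi$. Moreover, both $\nu=gF-g'F'$ and $\nu=(1-g)F-(1-g')F'$ annihilate $s,\dots,s^m$. Expanding $e^{-s}$ gives, for each of them,

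$$\sum_{d\ge1}|p_d(\nu)|\le2\sum_{j>m}\frac{(2b)^j}{j!}=o(1/n).$$

The observations lie on the coordinate axes, so $d_{\rm TV}(P_Q,P_{Q'})=o(1/n)$. The two-point inequality [24] bounds the minimax risk below by

$$\frac{\xi^2}8\{1-n\,d_{\rm TV}(P_Q,P_{Q'})\}.$$

Letting $\varepsilon\downarrow0$ completes the proof. ∎
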